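# Threshold, capacity and collapse of Minka's Laplace criterion for dimension learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minka's Laplace approximation to the Bayesian evidence is a standard way to choose the dimension $k$ in probabilistic principal component analysis. We determine when it succeeds for $m$ Gaussian observations of dimension $n\to\infty$, in two regimes.

If $n/m\to c\in(0,1)$ and $k=o(n)$, it counts the spikes above the positive root of $\theta-\log(1+\theta)=c\log\{1+\theta^2/(c+c\theta)\}$, provided the spikes stay away from that root. The root exceeds the Baik–Ben Arous–Péché threshold $\sqrt c$.

If $n/m\to0$, $\log m=o(n)$ and $\limsup k/n<1$, there are two sharp conditions. The weakest spike must exceed $1.585\ldots\sqrt{(n-k)/m}$, and an explicit sum over all spikes must stay below an explicit capacity. Because of the second condition, for proportionally many spikes of a sufficiently small fixed size, the criterion returns $n-O(\log m)$ until $m$ reaches order $n^2/\log n$. This happens although the model is correct and the sample covariance is consistent in operator norm. In this regime, when $k=o(n)$, any fixed nonzero AR(1) correlation in the noise causes the same collapse.

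**Keywords:** dimension estimation; Laplace approximation; model selection; phase transition; probabilistic principal component analysis.

## 1. Introduction

Let $X\in\mathbb R^{n\times m}$, with $n<m$, be a data matrix of the form
$$X=WL+F,$$
where $W\in\mathbb R^{n\times k}$ has rank $k$, the matrix $L$ holds latent variables and $F$ is isotropic noise. We wish to learn the effective rank $k$. With Gaussian $L$ and $F$ this is the probabilistic principal component analysis (PPCA) of Tipping and Bishop [1]. Minka [2] proposed to choose $k$ by maximizing a Laplace approximation to its marginal likelihood. His rule needs no tuning and is widely used, for example as the automatic option for PCA in scikit-learn.

Deng and Craiu [3] compared their penalized PPCA with a long list of alternatives, mostly with $m$ much larger than $n$. The Laplace criterion was the best method in their Gaussian experiments with unequal spikes, but it broke down when the observations were correlated. On gene expression data with $n=60$ and $m=34{,}850$ it returned 46, where their own method returned 10. Their study raises the question of when this criterion works, and why its failures can be so large.

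Existing high-dimensional theory falls into three groups.

- Random matrix theory shows that, with fixed $k$ and $n/m\to c$, a spike creates an outlying eigenvalue exactly when it exceeds the Baik–Ben Arous–Péché (BBP) threshold $\sqrt c$ [4–6].
- Criteria with a deterministic penalty are well understood. Bai, Choi and Fujikoshi [7] treated AIC and BIC, and modified penalties were studied in [8,9]. Drton, McCormack and Windisch [10] found sharp thresholds, of order $\log m$, for BIC and the singular BIC.
- Other work replaces Minka's formula. Hoyle [11] observed that it performs poorly when the dimension exceeds the sample size, and derived a different asymptotic approximation. A message length criterion with a threshold above $\sqrt c$ is analysed in [12].

We know of no rigorous high-dimensional result for Minka's criterion itself. Its penalty is random, involves the pairwise eigenvalue gaps, and is singular when two eigenvalues meet.

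Here we analyse its global maximizer over all candidates $0,\dots,n-1$. We find its exact detection threshold in the two regimes stated in the abstract. In the second regime we also find a further transition. Each retained spike is charged against a common budget. Once the budget is exceeded, a nearly saturated model beats the true one, even though every spike is individually detected.

Section 2 recalls the model and rewrites the criterion. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

## 2. Probabilistic principal components analysis and its Laplace evidence

In PPCA the columns of $X$ are independent $\mathcal N(0,\Phi)$ vectors with $\Phi=WW^T+\zeta^2I_n$. The eigenvalues of $\Phi$ are $\zeta^2(1+\theta_i)$, with spikes $\theta_1\ge\dots\ge\theta_k>0$, and $\zeta^2$ with multiplicity $n-k$. All parameters may depend on $n$, and the spikes need not be bounded. An unknown mean is handled by centring and replacing $m$ by $m-1$ throughout.

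Let $\lambda_1>\dots>\lambda_n>0$ be the eigenvalues of $\hat\Phi=XX^T/m$. For a candidate $q\in\{0,\dots,n-1\}$ put
$$r=n-q,\qquad v_q=\frac1r\sum_{j>q}\lambda_j,\qquad d_q=nq-\frac{q(q+1)}2 .$$
Let $\tilde\lambda_j=\lambda_j$ for $j\le q$ and $\tilde\lambda_j=v_q$ for $j>q$. Minka's approximation is
$$E(q)=u_q\Big(\frac{2\pi}m\Big)^{(d_q+q)/2}v_q^{-mr/2}\prod_{i\le q}\Big[\lambda_i^{-m/2}\prod_{j>i}\big\{(\lambda_i-\lambda_j)(\tilde\lambda_j^{-1}-\lambda_i^{-1})\big\}^{-1/2}\Big],\tag{1}$$
where $u_q=2^{-q}\prod_{i\le q}\Gamma\big(\tfrac{n-i+1}2\big)\pi^{-(n-i+1)/2}$. The estimate $\hat k$ is any maximizer of $E$. We use this original formula; the display in the appendix of [3] has $\lambda_j$ in place of $\tilde\lambda_j$.

Write $\nu=m-n$, $\Delta(y)=\prod_{i<j}|y_i-y_j|$ and $\chi(u)=-\log(1-u)-u\ge0$. Define
$$a_r=\prod_{j=1}^r\frac{2(m/2)^{j/2}}{\Gamma(j/2)},\qquad J_q=\frac12\sum_{i\le q<j}\chi\Big(\frac{\lambda_j-v_q}{\lambda_i-v_q}\Big).$$

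**Proposition 2.1.** *Up to a positive factor that does not depend on $q$, $E(q)$ equals*
$$M(q)=a_r\,\Delta(y)\prod_{j>q}y_j^{(\nu+1)/2}\;e^{-J_q},\qquad y=(\lambda_j/v_q)_{j>q}.\tag{2}$$
*In particular, $M(n-1)=\sqrt{2m/\pi}>1$ for every data set.*

**Remark 1.** The product $\Delta(y)\prod y_j^{(\nu+1)/2}$ has the form of a white Wishart eigenvalue density. So the criterion asks whether the discarded eigenvalues look like a complete noise spectrum, and then subtracts a charge for each retained eigenvalue. The saturated model pays no charge. The cross terms resemble the linkage factors in James's fixed-dimension approximation to the law of the smallest roots [13; 14, Chapter 9].

## 3. Effective rank selection by the Laplace evidence

We write "whp" for "with probability tending to one as $n\to\infty$". Constants $C$ may depend on the sequence of models, but not on $n$.

### 3.1 A bound for every data set

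For $q\le n-2$ define
$$\tau_q=-\frac{2m}{r(r-1)}\sum_{j>q}\log y_j,\qquad \sigma_q=\frac1m\sum_{i\le q}\Big(\frac{\lambda_i}{\lambda_n}-1\Big)^{-2},\qquad B_r=\sum_{j=1}^{r-1}\frac j2\int_{\nu+j}^{\nu+j+1}\log\frac mt\,dt .$$
Here $\tau_q$ is a normalized sphericity statistic for the discarded eigenvalues. The quantity $\sigma_q$ measures how closely the retained eigenvalues crowd them.

**Theorem 3.1.** *Let $n<m$ and $\lambda_1>\dots>\lambda_n>0$ be arbitrary. For $q\le n-2$,*
$$\log M(q)\le\frac r2\log(rm)+B_r-J_q,\tag{3}$$
$$\log M(q)\le\frac r2\log(rm)-\frac{r(r-1)}4\Big\{\Big(1-\frac nm+\sigma_q\Big)\tau_q-1-\log\tau_q\Big\}.\tag{4}$$
*Hence, if $q=\hat k\le n-2$, then*
$$\log\Big(1-\frac nm+\sigma_q\Big)\le\Big(1-\frac nm+\sigma_q\Big)\tau_q-1-\log\tau_q\le\frac{2\log(rm)}{r-1}.\tag{5}$$

Thus, when $n/m$ is small, the criterion can discard many more than $\log m$ eigenvalues only if $\tau_q$ is close to 1 and $\sigma_q$ is close to 0.

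### 3.2 Proportional dimensions

For $c\in(0,1)$, let $\theta_*(c)$ be the positive root of
$$\theta-\log(1+\theta)=c\log\Big\{1+\frac{\theta^2}{c(1+\theta)}\Big\}.$$
We show in Appendix B that this root is unique and that $\theta_*(c)>\sqrt c$.

**Theorem 3.2.** *In the PPCA model let $n/m\to c\in(0,1)$ and $k=o(n)$. Fix $\delta>0$.*

(a) *If $|\theta_i-\theta_*(c)|\ge\delta$ for all $i$, then whp $\hat k=\#\{i:\theta_i>\theta_*(c)\}$.*

(b) *If $k\ge1$ and $\theta_k\le\theta_*(c)-\delta$, then whp $\hat k\ne k$, whatever the other spikes are.*

### 3.3 Many more observations than dimensions

Put $s_i=\theta_i\sqrt{m/(n-k)}$, and let $s_*=1.585\ldots$ be the positive root of $e^{s^2/2}=1+s^2$. Define the *load* $\mathcal L$ and the *capacity* $\mathcal C$ by
$$\mathcal L=\sum_{i=1}^kI(s_i),\qquad I(s)=\frac12\log\Big(1+\frac1{s^2}\Big)-\frac1{4s^2},$$
$$\mathcal C=\frac12\log(nm)+\frac{(n-k)(n+2k)}{12m}.$$
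For $s\ge1$ we have $I(s)\asymp s^{-2}$.

**Theorem 3.3.** *In the PPCA model let $n/m\to0$, $\log m=o(n)$ and $\limsup k/n<1$. Fix $\delta\in(0,1)$. Each of the following holds whp, with $s_0=\infty$.*

(a) *If $s_k\ge s_*+\delta$ and $\mathcal L\le(1-\delta)\mathcal C$, then $\hat k=k$.*

(b) *If $s_k\le s_*-\delta$, then $\hat k\ne k$.*

(c) *If $s_k\ge s_*+\delta$ and $\mathcal L\ge(1+\delta)\mathcal C$, then $\hat k\ne k$. If also $\mathcal L=o(n)$, then $\hat k\ge n-C\log m$.*

(d) *If $s_k\ge s_*+\delta$ and $\mathcal L=o(n)$, then the first local maximum of $q\mapsto E(q)$ is at $k$.*

Parts (a)–(c) give necessary and sufficient conditions for consistency, apart from the boundary cases.

**Remark 2.** For fixed $k$ the BBP threshold is $s=1$. The criterion therefore needs $s_*^2\approx2.51$ times as many observations as are needed for an outlier to appear.

The capacity can be much more restrictive. Suppose $m\ge n^2$, $k=o(n)$ and every $s_i$ equals a fixed $s>s_*$. Then the criterion counts correctly only up to $k\sim\log(nm)/\{2I(s)\}$. Beyond that value it jumps to $n-O(\log m)$.

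**Corollary 3.4.** *In the PPCA model let $n/m\to0$, $\log m=o(n)$ and $k/n\to\alpha\in(0,1)$. Let all spikes equal a fixed $\theta>0$.*

(a) *If $\theta^2>3\alpha/(1+2\alpha)$, then $\hat k=k$ whp.*

(b) *If $\theta^2<3\alpha/(1+2\alpha)$, fix $\delta\in(0,1)$ and put*
$$m_*=\frac{1-\alpha}{18}\Big(\frac{3\alpha}{\theta^2}-1-2\alpha\Big)\frac{n^2}{\log n}.$$
*Then whp $\hat k=k$ if $m\ge(1+\delta)m_*$, and whp $\hat k\ge n-C\log n$ if $m\le(1-\delta)m_*$.*

In this setting $\|\hat\Phi-\Phi\|/\zeta^2\to0$ in probability, so the largest gap in the scree plot finds $k$ whenever $m/n\to\infty$. In case (b), the Laplace criterion needs a nearly quadratic number of observations.

### 3.4 Departure from model assumptions

**Theorem 3.5.** *Let $n/m\to0$ and $\log m=o(n)$. Let $X=WL+F$, where $WL$ is any matrix of rank at most $k=o(n)$ that is independent of $F$. Suppose the rows of $F$ are independent $\mathcal N(0,\zeta^2\Omega)$ vectors, where $\Omega$ is nonsingular and*
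$$\operatorname{tr}\Omega=m,\qquad\|\Omega\|\le C,\qquad m^{-1}\operatorname{tr}\Omega^2\to\tau>1.$$
*Then $\hat k\ge n-C\log m$ whp.*

For stationary AR(1) noise with coefficient $\rho$ we have $\tau=(1+\rho^2)/(1-\rho^2)$. The theorem therefore applies to every fixed $\rho\ne0$, even when there is no signal.

## 4. Concluding remarks

The results give an asymptotic account of the contrast reported in [3]. Under the model, with few spikes, the Laplace criterion is consistent at a constant multiple of the BBP threshold. When $m$ is much larger than $n$, however, the true dimension leads the saturated one by at most about $(n-k)\mathcal C=o(n^2)$ in log-evidence. Many weak spikes, or a slight correlation between observations, remove this lead. A large reported dimension is therefore not by itself evidence of a large effective rank. Under the conditions of Theorem 3.3(d), stopping at the first local maximum avoids the collapse caused by many spikes.

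Theorem 3.1 holds for all data with distinct positive eigenvalues. The other theorems are Gaussian and asymptotic, and we have not measured their accuracy at small $n$. We have not found sharp conditions when $k$, $n$ and $m$ are all proportional, and we do not treat $n\ge m$.

## Appendix A. The deterministic results

### A.1 Proof of Proposition 2.1

Write $v=v_q$. Since $d_q+q=\sum_{j=r+1}^nj$, the constant $u_q(2\pi/m)^{(d_q+q)/2}$ equals $a_r/a_n$.

In (1), a pair $i<j\le q$ contributes $(\lambda_i\lambda_j)^{1/2}/(\lambda_i-\lambda_j)$. A pair $i\le q<j$ contributes
$$\frac{(\lambda_iv)^{1/2}}{\lambda_i-\lambda_j}\Big(\frac{\lambda_i-\lambda_j}{\lambda_i-v}\Big)^{1/2}.$$
The last factors multiply to $e^{-J_q}$, because $\sum_{j>q}(\lambda_j-v)=0$. Therefore
$$a_n\Delta(\lambda)\prod_{j\le n}\lambda_j^{(\nu+1)/2}\,E(q)=a_r\,v^{-(m-q)r/2}\Delta(\lambda_{q+1},\dots,\lambda_n)\prod_{j>q}\lambda_j^{(\nu+1)/2}e^{-J_q}.$$
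Substitute $\lambda_j=vy_j$ on the right. The total power of $v$ is $\frac r2\{-(m-q)+(r-1)+(\nu+1)\}=0$, which gives (2). ∎

### A.2 Proof of Theorem 3.1

Let $b>0$. By a classical electrostatic theorem [15, Theorem 6.7.2], the maximum of $\Delta(y)\prod y_j^{(b+1)/2}$ over positive $y\in\mathbb R^r$ with mean 1 is attained at the zeros of the Laguerre polynomial $L_r^{(b)}$, divided by $r+b$. These zeros have product $\prod_{j\le r}(j+b)$ and squared Vandermonde determinant $\prod_{j\le r}j^j(j+b)^{j-1}$ [15, Section 6.71]. So the square of the maximum is
$$(r+b)^{-r(r+b)}\prod_{j\le r}j^j(j+b)^{j+b}.$$

Now use $\log\Gamma(x)\ge(x-\frac12)\log x-x+\frac12\log2\pi$, together with $r!\le r^r$ and $e<\pi$. This gives
$$\log\Big\{a_r\Delta(y)\prod y_j^{(b+1)/2}\Big\}\le\frac r2\log(rm)+B_r(b),\tag{6}$$
where
$$B_r(b)=\frac12\sum_{j=1}^r\big\{(j-1)\log(em)+(j+b)\log(j+b)-(r+b)\log(r+b)\big\}.\tag{7}$$
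We have $B_1(b)=0$ and $B_{j+1}(b)-B_j(b)=\frac j2\int_{b+j}^{b+j+1}\log(m/t)\,dt$. Hence $B_r(\nu)=B_r$, which proves (3).

The same formula gives $B_r(b)\le\frac{r(r-1)}4\log(m/b)$. Take $b=m/\tau_q$ in (6), and note that
$$\frac{\nu-b}2\sum_{j>q}\log y_j=-\frac{r(r-1)}4\Big(\frac\nu m\tau_q-1\Big).$$
This yields (4) once we show that $J_q\ge\frac{r(r-1)}4\sigma_q\tau_q$.

On $[\lambda_n,\lambda_{q+1}]$, the second derivative of $-\log(\lambda_i-x)$ is at least $(\lambda_i-\lambda_n)^{-2}$, and that of $-\log x$ is at most $\lambda_n^{-2}$. Taylor's formula at $v_q$ gives
$$J_q\ge\frac14\sum_{i\le q}(\lambda_i-\lambda_n)^{-2}\sum_{j>q}(\lambda_j-v_q)^2,\qquad\sum_{j>q}(\lambda_j-v_q)^2\ge\frac{\lambda_n^2\,r(r-1)\tau_q}m,$$
as required.

Finally, (5) follows from $M(\hat k)\ge M(n-1)>1$ and the inequality $a\tau-1-\log\tau\ge\log a$. ∎

We record a consequence of (4). If $n/m\to0$ and $\sigma>0$ is fixed, there is a constant $C$ such that, for large $n$,
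$$\sigma_q\ge\sigma\quad\Longrightarrow\quad\log M(q)\le C\log^2m,\ \text{ and }\ M(q)<1\text{ if }n-q>C\log m.\tag{8}$$
The conclusions also hold trivially for $q=n-1$.

## Appendix B. Lemmas

Regime (A) is the setting of Theorem 3.2. Regime (B) is that of Theorem 3.3, where $c=0$. By invariance we take $\zeta=1$ and $\Phi$ diagonal. Then $\hat\Phi=\Phi^{1/2}H\Phi^{1/2}$, where $H=ZZ^T/m$ and $Z$ is standard Gaussian. Put
$$p=n-k,\qquad\gamma=p/m,\qquad s_i=\theta_i/\sqrt\gamma,\qquad z_j=(\lambda_j-1)/\sqrt\gamma .$$
In both regimes $p\asymp n$ and $\log m=o(n)$. We often assume
$$\sum_{i\le k}\min(1,s_i^{-2})=o(n).\tag{$\star$}$$
This is automatic in (A). It implies that, for each fixed $K$, only $o(n)$ of the $s_i$ are at most $K$.

Let $\mu_c$ be the Marchenko–Pastur law standardized to mean 0 and variance 1, with $\mu_0$ the semicircle law. It has a bounded density and support $[\sqrt c-2,\sqrt c+2]$. Put $\psi(s)=\sqrt c+s+1/s$ for $s\ge1$, and $\psi(s)=\psi(1)$ for $s<1$. Then
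$$\int\frac{d\mu_c(t)}{\psi(s)-t}=\frac1{s+\sqrt c},\qquad s>1.\tag{9}$$

We use four standard facts.

**(F1)** Take a white Gaussian sample covariance matrix of dimension $d\to\infty$ from $N$ observations, with $d/N\to c\in[0,1)$. The empirical law of $\sqrt{N/d}\,(\lambda-1)$ over its eigenvalues tends to $\mu_c$, and the extremes tend to the ends of the support, in probability [16–18].

**(F2)** Let $Z$ be a $d\times m$ standard Gaussian matrix, $R$ a symmetric matrix and $t\ge d$. With probability at least $1-2e^{-t}$,
$$\|ZRZ^T-(\operatorname{tr}R)I\|\le C(\sqrt t\,\|R\|_F+t\|R\|).$$
This is Bernstein's inequality on a net of the sphere.

**(F3)** With respect to Lebesgue and Haar measure, the eigenvalues and eigenvectors $o_j$ of $\hat\Phi$ have joint density proportional to
$$\Delta(\lambda)\prod_j\lambda_j^{(\nu-1)/2}\exp\big(-\tfrac m2\lambda_j\,o_j^T\Phi^{-1}o_j\big).$$
See [14, Section 3.2].

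**(F4)** If $f$ has mean zero on $SO(r)$ and is $\ell$-Lipschitz in the Frobenius metric, then $\log\mathbb Ee^f\le C\ell^2/r$ [19, Chapter 5].

### B.1 Locations of the eigenvalues

**Lemma B.1.** (i) *Whp $\|H-I\|+\|\hat\Phi^{-1}-\Phi^{-1}\|\le C\sqrt\gamma$, and $|z_j|\le C$ for $j>k$. Also, for all $i\le k$,*
$$s_i/C-C\le z_i\le Cs_i+C,\qquad|z_i-s_i|\le C(1+\sqrt\gamma s_i).$$

(ii) *Assume $(\star)$. In probability, the empirical law of $z_{k+1},\dots,z_n$ tends to $\mu_c$ and its extremes tend to $\sqrt c\pm2$. For each fixed $K$, $\max_{i:\,s_i\le K}|z_i-\psi(s_i)|\to0$ in probability.*

*Proof.* The ratio of $\lambda_j$ to the $j$th eigenvalue of $\Phi$ lies between the extreme eigenvalues of $H$. Together with (F1) and $\Phi\succeq I$, this gives (i).

For (ii), suppose first that $k=o(n)$. Split $Z$ into its first $k$ rows $Z_1$ and the remaining rows $Z_2$. Interlacing with $Z_2Z_2^T/m$, the bound $\lambda_n\ge\lambda_{\min}(H)$ and (F1) give the claims about $z_{k+1},\dots,z_n$.

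For the outliers we use a Schur complement, as in [6]. Fix $s>1$ and put
$$\theta=s\sqrt\gamma,\qquad\lambda=(1+\theta)(1+\gamma/\theta),\qquad R=(\lambda-Z_2^TZ_2/m)^{-1}.$$
Then $(\lambda-1)/\sqrt\gamma\to\psi(s)$. Whp the number of eigenvalues of $\hat\Phi$ above $\lambda$ equals the number of positive eigenvalues of
$$Z_1RZ_1^T/m-\operatorname{diag}\{(1+\theta_i)^{-1}\}.$$
By (F1) and (9), $\|R\|\le C/\sqrt\gamma$, $\|R\|_F^2\le Cm$ and
$$\frac{\operatorname{tr}R}m=\frac{1-\gamma}\lambda+\frac\gamma{\theta+\gamma}+o(\sqrt\gamma)=\frac1{1+\theta}+o(\sqrt\gamma).$$
By (F2) with $t=k+\sqrt n$, we get $Z_1RZ_1^T/m=(1+\theta)^{-1}I+o(\sqrt\gamma)$ in norm. So the count lies between $\#\{s_i>s+\epsilon\}$ and $\#\{s_i>s-\epsilon\}$, for any fixed $\epsilon>0$. Applying this on a fine finite grid of values of $s$, and using $z_i\ge z_{k+1}$, proves the last claim.

For general $k$ in (B), choose $K_n\to\infty$ so slowly that $K_n\le\gamma^{-1/2}$ and $\#\{s_i\le K_n\}=o(n)$. Let $l=\#\{s_i>K_n\}$, and let a superscript $\circ$ denote deletion of the first $l$ rows and columns.

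For $\lambda=1+O(\sqrt\gamma)$, the matrix $\hat\Phi-\lambda$ is congruent to $H-\lambda\Phi^{-1}$. The leading $l\times l$ block of the latter is at least $(K_n\sqrt\gamma/3)I$, and its off-diagonal block has norm $O(\sqrt\gamma)$. Since $(\Phi^\circ)^{-1}\succeq I/2$, the Schur complement lies between
$$H^\circ-(\lambda+C\sqrt\gamma/K_n)(\Phi^\circ)^{-1}\quad\text{and}\quad H^\circ-\lambda(\Phi^\circ)^{-1}.$$
Hence $z_{l+j}=z_j(\hat\Phi^\circ)+o(1)$, uniformly on bounded ranges. The matrix $\hat\Phi^\circ$ has $o(n)$ spikes and the same $p$, so the first case applies. ∎

### B.2 Small gaps

The next lemma controls the singularities of the penalty. It uses the conditional law of one eigenvalue given the others, a device also used in [20].

**Lemma B.2.** *Assume $(\star)$ and fix $K$. There is a constant $C$ such that, for each fixed $h\in(0,1)$, whp*
$$\sum_{j\ne q}\log^+\frac h{|z_q-z_j|}\le Cp\sqrt h\qquad\text{for all $q$ with }1\le z_q\le K.$$

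*Proof.* Label the eigenpairs in random order. Single out one pair $(z,o)$, and condition on all eigenvectors and on the other eigenvalues. By (F3), $z$ has density proportional to $e^{-V(z)}\prod_j|z-z_j|$, where
$$V(z)=\tfrac m2(1+\sqrt\gamma z)\,o^T\Phi^{-1}o-\tfrac{\nu-1}2\log(1+\sqrt\gamma z).$$

Consider two conditions on the conditioning variables:

- $|o^T\Phi^{-1}o-1|\le C\sqrt\gamma$;
- every interval of length at most $3\sqrt h$ in $[0,K+2]$ contains at most $Cp\sqrt h$ of the $z_j$.

By Lemma B.1, whp both hold for all labels with $z\in[1,K]$. Assume them. The first gives $|V'|\le Cp$ on $[1,K+1]$.

Put $R(z)=\sum_j\log^+(h/|z-z_j|)$, so that
$$\prod_j|z-z_j|=e^{-R(z)}\prod_j\max(|z-z_j|,h).$$
Let $U\subset[1,K+1]$ be an interval of length $h$. On $U$, the logarithm of the last product varies by at most $\sum_j\min\{1,h/\operatorname{dist}(z_j,U)\}\le Cp\sqrt h$. The average of $R$ over $U$ is at most $2\#\{j:\operatorname{dist}(z_j,U)\le h\}\le Cp\sqrt h$.

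Jensen's inequality gives $\int_Ue^{-R}\ge he^{-Cp\sqrt h}$. So the conditional probability that $z\in U$ and $R(z)>t$ is at most $e^{-t+C'p\sqrt h}$. Take $t=(C'+1)p\sqrt h$, and sum over the $n$ labels and $O(1/h)$ intervals. ∎

### B.3 Increments of the evidence

Put $g_c(x)=\{\sqrt cx-\log(1+\sqrt cx)\}/c$, with $g_0(x)=x^2/2$. For $x>0$ define the continuous function
$$\varphi(x)=g_c(x)-1-\log\frac x{1+\sqrt cx}-\int\log|x-t|\,d\mu_c(t).$$

Integrate (9) and match the behaviour as $s\to\infty$. For $c>0$, $s\ge1$ and $\theta=s\sqrt c$, this gives
$$\int\log(\psi(s)-t)\,d\mu_c(t)=\frac1\theta+\frac{\log\theta}c+\Big(1-\frac1c\Big)\log(\theta+c)-\log\sqrt c .$$
For $c=0$ the integral equals $\log s+1/(2s^2)$. Substitution yields
$$\varphi(\psi(s))=h_c(s):=g_c(s)-\log\Big(1+\frac{s^2}{1+\sqrt cs}\Big),\qquad s\ge1.$$

Now $h_c(0)=0$, $h_c(\infty)=\infty$ and
$$h_c'(s)=\frac{s(s^2-1)}{(1+\sqrt cs)(s^2+\sqrt cs+1)}.$$
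Hence $h_c$ has a unique positive zero $s_*(c)$, and $s_*(c)>1$. In the notation of Section 3, $\theta_*(c)=\sqrt c\,s_*(c)$ and $s_*=s_*(0)$.

Put $x_*=\psi(s_*(c))$. Then $\varphi>0$ on $(x_*,\infty)$, and $\varphi<0$ on $[\sqrt c+2-\epsilon_0,x_*)$ for some $\epsilon_0\in(0,1)$.

**Lemma B.3.** *Assume $(\star)$ and let $D_q=\log E(q)-\log E(q-1)$. For each $\delta>0$ there is $\epsilon>0$ such that whp:*

(i) *$D_q>0$ for all $q$ with $z_q\ge x_*+\delta$;*

(ii) *$D_q<0$ for all $1\le q\le k+\epsilon p$ with $z_q\le x_*-\delta$.*

*Proof.* Write $v=v_q$ and $\rho=\lambda_q/v$. For $i<q$ put $w_i=(\lambda_q-v)/(\lambda_i-v)$. Define
$$G(\rho)=(r+1)\log\frac{r+\rho}{r+1}-\log\rho,\qquad T_i=(r+1)\log\Big(1-\frac{w_i}{r+1}\Big)-\log(1-w_i).$$
Then $0\le T_i\le\chi(w_i)$. In passing from $q-1$ to $q$ in (1), the likelihood contributes $mG/2$ and each index $i<q$ contributes $(T_i-G)/2$. With Stirling's formula,
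$$2D_q=(m-q+1)G(\rho)+r\log\frac r{em}-\sum_{j>q}\log\frac{(\lambda_q-\lambda_j)(\lambda_q-v)}{\lambda_qv}+\sum_{i<q}T_i+O(\log m).\tag{10}$$

*Large eigenvalues.* Suppose $z_q\ge K$, with $K$ large, so that $q\le k$. Lemma B.1(i) gives
$$1-\frac1\rho\ge\frac pr\Big(1-\frac{1+C\sqrt\gamma}{\lambda_q}\Big).$$
In (A) we have $p/r\to1$. In (B), $p/r$ is bounded below and $\gamma\to0$. In either case $\rho\ge1+K'\sqrt\gamma$, where $K'$ can be made as large as we wish by the choice of $K$.

By (10) and Jensen's inequality,
$$2D_q\ge(m-q+1)G(\rho)-r\log\frac{em(\rho-1)^2}{r\rho}-C\log m.$$
The right side increases in $\rho$ wherever $m-q+1>(r+\rho)(\rho+1)/(\rho-1)^2$. This last ratio decreases in $\rho$, and is at most $Cm/K'$ at $\rho=1+K'\sqrt\gamma$. It therefore suffices to evaluate the bound at that point. There it is at least $p\{g_c(K')-C\log(eK'^2)-o(1)\}$, which is positive for large $K'$. Fix $K$ accordingly.

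*Bounded eigenvalues.* Suppose $1\le z_q\le K$ and $|q-k|\le\epsilon p$. The mean of $z_{q+1},\dots,z_n$ is then $O(\epsilon)+o(1)$. Uniformly in such $q$, (10) becomes
$$\frac{2D_q}p=g_c(z_q)-1-\log\frac{z_q}{1+\sqrt cz_q}-\frac1p\sum_{j>q}\log(z_q-z_j)+\frac1p\sum_{i<q}T_i+O(\epsilon)+o(1).\tag{11}$$
By $(\star)$ and Lemma B.1(i), $z_q\le K$ forces $q\ge k-o(n)$.

If $x_*+\delta\le z_q\le K$, then $q\le k$, so (11) holds with $\epsilon=o(1)$. The $o(n)$ terms $\log(z_q-z_j)$ with $j\le k$ are bounded above, and $T_i\ge0$. Lemma B.1(ii) gives $2D_q/p\ge\varphi(z_q)-o(1)>0$. This proves (i).

In case (ii), $z_q\ge\sqrt c+2-\epsilon_0$ if $\epsilon$ is small. For $z_i$ above a large constant we have $T_i\le C\min(1,s_i^{-2})$, and these terms total $o(n)$. There are at most $\epsilon p+o(n)$ other indices $i<q$, and each satisfies
$$T_i\le C+\log\frac1h+\log^+\frac h{z_i-z_q}.$$
For $j>q$ use the identity $-\log x=-\log\max(x,h)+\log^+(h/x)$. Lemmas B.1(ii) and B.2 now give
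$$2D_q/p\le\varphi(z_q)+C\sqrt h+C\epsilon\log(e/h)+o(1).$$
Choose $h$ small and then $\epsilon$ small. ∎

### B.4 The height of the first peak

**Lemma B.4.** *In regime (B), assume $(\star)$ and $s_k\ge s_*+\delta$. Then whp $J_k=(1+o(1))p\mathcal L$. For small fixed $\epsilon>0$, whp $J_q\ge(1-C\epsilon-o(1))p\mathcal L$ for all $k\le q\le k+\epsilon p$.*

*Proof.* The two parts of Lemma B.1 give $\max_{i\le k}|z_i/\psi(s_i)-1|\to0$. Let $\bar z=O(\epsilon)+o(1)$ be the mean of $z_{q+1},\dots,z_n$. An index $i\le k$ contributes
$$\frac12\sum_{j>q}\chi\Big(\frac{z_j-\bar z}{z_i-\bar z}\Big)$$
to $J_q$. We have $x_*>2.2$, and $\chi(tw)/w^2$ is smooth on $|t|\le2.05$, $0\le w\le1/2.15$. So, uniformly in $i$, this contribution is $1+O(\epsilon)+o(1)$ times
$$\frac p2\int\chi\Big(\frac t{\psi(s_i)}\Big)d\mu_0(t)=\frac p2\Big\{\log\psi(s_i)-\log s_i-\frac1{2s_i^2}\Big\}=pI(s_i).$$
The indices $k<i\le q$ contribute nonnegative amounts. For $q=k$ the term $O(\epsilon)$ is absent. ∎

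In regime (B), the definition of $B_p$ gives $B_p\sim p^2(3n-2p)/(12m)$. Hence
$$\frac p2\log(pm)+B_p=(1+o(1))\,p\,\mathcal C.\tag{12}$$
The next lemma shows that the upper bound (3) is attained to leading order.

**Lemma B.5.** (i) *Under the assumptions of Theorem 3.2(a), let $k_0=\#\{i:\theta_i>\theta_*(c)\}$. Then whp $\log M(k_0)\ge B_n-o(n^2)$.*

(ii) *Under the assumptions of Lemma B.4, whp $\log M(k)\ge p\{\mathcal C-\mathcal L-o(\mathcal C+\mathcal L)\}$.*

*Proof.* Take $q=k_0$ in (i) and $q=k$ in (ii).

*Step 1: conditioning.* Condition on the $\sigma$-field $\mathcal F$ generated by the top $q$ eigenpairs and by $v=v_q$. Let the columns of $V$ be an orthonormal basis of the complement of the top $q$ eigenvectors, and put $A=V^T(I-\Phi^{-1})V$.

The vector $y$ is positive and ordered, with mean 1. We use its first $r-1$ entries as coordinates. By (F3), its conditional density on $\{v\max_jy_j<\lambda_q\}$, with $\lambda_0=\infty$, is proportional to $f(y)e^{Q(y)-2J_q(y)}$. Here
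$$f(y)=\Delta(y)\prod_jy_j^{(\nu-1)/2},\qquad Q(y)=\log\int_{SO(r)}\exp\Big(\frac{mv}2\operatorname{tr}\big[AO\operatorname{diag}(y-1)O^T\big]\Big)dO .$$

After normalization, $f$ is the density of the spectrum, divided by its mean, of a white Wishart matrix of dimension $r$ with $N=\nu+r$ degrees of freedom. Integrating out the scale in the Wishart normalizing constant gives
$$\int f=\frac{r^{Nr/2-1}\pi^{-r/2}}{\Gamma(Nr/2)}\prod_{j=1}^r\Gamma\Big(\frac j2\Big)\Gamma\Big(\frac{\nu+j}2\Big).$$
Stirling's formula and (7) then give $\log(a_r\int f)=B_r+O(n)$.

*Step 2: a volume bound.* Write $x=(y-1)/\sqrt\gamma$. Suppose we have a deterministic set $\mathcal G$ and a number $\omega$ with the following properties:

- on $\mathcal G$, $\|x\|_\infty\le C$ and $\min_jy_j\ge1/C$;
- $y\in\mathcal G$ whp, and $\int_{\mathcal G}f\ge\frac12\int f$;
- on an $\mathcal F$-measurable event that holds whp, $\mathcal G$ lies in the support of the conditional density, and $Q-2J_q$ oscillates by at most $\omega$ on $\mathcal G$.

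On that event,
$$\mathbb P\Big(y\in\mathcal G,\ f(y)\le e^{-\omega-n}\frac{\int f}{\operatorname{vol}\mathcal G}\ \Big|\ \mathcal F\Big)\le2e^{-n}.$$
Because the entries are ordered, $\operatorname{vol}\mathcal G\le(C\sqrt\gamma)^{r-1}/(r-1)!$. It follows from (2) that whp
$$\log M(q)\ge\frac r2\log(rm)+B_r-J_q-\omega-O(n).\tag{13}$$

*Step 3: case (i).* Let $\mathcal G$ be the set where every $x_j$ lies in $[\sqrt c-2-\eta,x_*]$, for a small fixed $\eta>0$. By Lemma B.1, whp $v=1+o(1)$ and $z_{q+1}\le x_*-\delta'$ for some $\delta'>0$. If $q\ge1$, also $z_q\ge x_*+\delta'$. With (F1), this gives the first two properties and the support condition.

On $\mathcal G$ we have $0\le J_q\le Ckn$ and $|Q|\le Cm\operatorname{tr}A\le Cmk$. So $\omega$ and $J_q$ are $o(n^2)$. Since $B_n-B_r\le Ckn$, (13) proves (i).

*Step 4: case (ii).* Now $r=p$. Let $\mathcal G$ be the set where $x$ is within $\eta_n$, in the supremum norm, of the vector of $p$ semicircle quantiles. If $\eta_n\to0$ slowly enough, Lemma B.1 and (F1) give the first two properties and the support condition.

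In terms of $x$, we have $J_k=\frac12\sum_{i\le k<j}\chi(x_j/x_i)$, where $x_i=(\lambda_i/v-1)/\sqrt\gamma=(1+o(1))\psi(s_i)$ for $i\le k$. Its derivative in each $x_j$, $j>k$, is $O(\mathcal L)$ on $\mathcal G$. So its oscillation is at most $C\eta_np\mathcal L$.

To control $Q$, let $P=I-\Phi^{-1}$, with pseudoinverse $P^+$. By Lemma B.1(i),
$$\|PV\|\le\|(I-\hat\Phi^{-1})V\|+\|\hat\Phi^{-1}-\Phi^{-1}\|\le C\sqrt\gamma .$$
Since $A=(PV)^TP^+(PV)$,
$$\frac{\|A\|_F^2}\gamma\le C\gamma\sum_{i\le k}(1+\theta_i^{-1})^2\le C(k\gamma+\mathcal L)\le C(\mathcal C+\mathcal L).$$

Regard $Q$ as a function of $x$ on the whole hyperplane $\sum_jx_j=0$. It is convex. The exponent in its definition has mean zero over $SO(p)$, and has Lipschitz constant at most $mv\sqrt\gamma\,\|A\|_F\|x\|_\infty$. Jensen's inequality and (F4) therefore give
$$0\le Q\le Cp(\mathcal C+\mathcal L)\|x\|_\infty^2.$$
A convex function with values in $[0,b]$ on a ball of radius 4 is $b$-Lipschitz on the concentric ball of radius 3, in any norm. Hence $Q$ oscillates by at most $C\eta_np(\mathcal C+\mathcal L)$ on $\mathcal G$.

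So $\omega=o(p(\mathcal C+\mathcal L))$. Since $n=o(p\,\mathcal C)$, part (ii) follows from (13), (12) and Lemma B.4. ∎

## Appendix C. Proofs of the asymptotic results

All statements about the data in this appendix hold whp.

### C.1 Proof of Theorem 3.2

For (a), Lemmas B.1 and B.3 give an $\epsilon>0$ such that $E$ strictly increases on $0\le q\le k_0$ and strictly decreases on $k_0\le q\le k+\epsilon p$.

For $q>k+\epsilon p$ we have
$$B_n-B_r\ge\sum_{j=r}^{n-1}\frac{j(n-j-1)}{2m}\ge\kappa n^2$$
for some $\kappa>0$. By (3), $\log M(q)\le B_n-\kappa n^2+O(n\log n)$. By Lemma B.5(i), this is less than $\log M(k_0)$.

For (b), Lemmas B.1 and B.3(ii) give $E(k)<E(k-1)$. ∎

### C.2 Proof of Theorem 3.3

Note that $\mathcal C=o(n)$. When $s_k\ge1$, condition $(\star)$ is equivalent to $\mathcal L=o(n)$.

*Part (d).* By Lemmas B.1 and B.3, $E$ strictly increases up to $k$ and strictly decreases on $k\le q\le k+\epsilon p$, for small $\epsilon>0$.

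*Candidates far above $k$.* Fix $\epsilon>0$ and let $q>k+\epsilon p$. Each index $k<i\le q$ has $\lambda_i/\lambda_n-1\le C\sqrt\gamma$. Thus $\sigma_q\ge\epsilon/C^2$, and (8) applies.

*Part (a).* Condition $(\star)$ holds. By the proof of (d), only candidates $q>k+\epsilon p$ can compete with $k$. For these, (8) gives $\log M(q)\le C\log^2m=o(p\,\mathcal C)$. Lemma B.5(ii) gives $\log M(k)\ge\delta p\,\mathcal C/2$. Hence $\hat k=k$.

*Part (c) under $(\star)$.* Let $k\le q\le k+\epsilon p$. Since $B_r$ increases with $r$, (3), (12) and Lemma B.4 give
$$\log M(q)\le(1+o(1))p\,\mathcal C-(1-C\epsilon-o(1))p\mathcal L<0$$
if $\epsilon$ is small. For $q<k$ we have $M(q)<M(k)<1$. For $k+\epsilon p<q<n-C\log m$, (8) gives $M(q)<1$. Since $M(n-1)>1$, we conclude that $\hat k\ge n-C\log m$.

*Part (b) under $(\star)$.* Lemmas B.1 and B.3(ii) give $E(k)<E(k-1)$.

*Parts (b) and (c) without $(\star)$.* By passing to subsequences, it remains to show that $\hat k\ne k$ when $\sum_i\min(1,s_i^{-2})\ge2\epsilon n$ for a fixed $\epsilon>0$. Then at least $\epsilon n$ spikes have $s_i\le\epsilon^{-1/2}$. By Lemma B.1(i), $\sigma_k$ is bounded away from zero. Since $p/\log m\to\infty$, (8) gives $M(k)<1<M(n-1)$. ∎

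### C.3 Proof of Corollary 3.4

Here $s_k\to\infty$, and
$$\mathcal L\sim\frac{\alpha(1-\alpha)}{4\theta^2}\frac{n^2}m=o(n),\qquad\mathcal C\sim\frac12\log(nm)+\frac{(1-\alpha)(1+2\alpha)}{12}\frac{n^2}m.$$
The coefficients of $n^2/m$ differ by $\beta=(1-\alpha)(3\alpha\theta^{-2}-1-2\alpha)/12$.

If $\beta<0$, then $\limsup\mathcal L/\mathcal C<1$. If $\beta>0$, then
$$\frac{\beta n^2}{m_*}=\frac32\log n\sim\frac12\log(nm_*).$$
So $\limsup\mathcal L/\mathcal C<1$ when $m\ge(1+\delta)m_*$, and $\liminf\mathcal L/\mathcal C>1$ when $m\le(1-\delta)m_*$. Apply Theorem 3.3(a) and (c). ∎

### C.4 Proof of Theorem 3.5

Take $\zeta=1$, and now put $z_j=\sqrt{m/n}\,(\lambda_j-1)$. Under the stated assumptions on $\Omega$, the spectral law of $\sqrt{m/n}\,(FF^T/m-I)$ tends to the semicircle law with variance $\tau$ [21]. The signal has rank $o(n)$, so the empirical law of the $z_j$ has the same limit.

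Let $\Pi$ project onto the orthogonal complement of the row space of $WL$. Then $XX^T\succeq F\Pi F^T$. Apply (F2) with $R=\Omega^{1/2}\Pi\Omega^{1/2}$, whose trace is at least $m-Ck$. This gives $z_n\ge-C$.

Since $\tau>1$, we can choose $\epsilon,\delta>0$ with the following property. For $\mathcal J=\{j:j>\epsilon n\}$, the values $z_j$, $j\in\mathcal J$, are bounded and satisfy
$$\frac1n\sum_{j\in\mathcal J}(z_j-\bar z_{\mathcal J})^2\ge1+2\delta,$$
where $\bar z_{\mathcal J}$ is their mean.

Let $q\le\epsilon n$. Since $y-1-\log y\ge0$,
$$-\sum_{j>q}\log y_j\ge\min_{v>0}\sum_{j\in\mathcal J}\Big(\frac{\lambda_j}v-1-\log\frac{\lambda_j}v\Big)=(1+o(1))\frac n{2m}\sum_{j\in\mathcal J}(z_j-\bar z_{\mathcal J})^2.$$
Hence $\tau_q\ge1+\delta$ for all such $q$. The middle term of (5) is then bounded away from zero, while the right side tends to zero. So $\hat k>\epsilon n$.

For $q>\epsilon n$, the indices $\epsilon n/2<i\le q$ have bounded $z_i$. Therefore $\sigma_q$ is bounded away from zero. By (8) and $M(n-1)>1$, we obtain $\hat k\ge n-C\log m$. ∎
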